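# Electing Successive Committees Without Knowing the Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In successive committee elections one selects a series of size-$k$ committees in which every candidate serves at most one term of at most $f$ rounds. Existing algorithms take the length of the series as input. We ask how much quality is lost if the series must be fixed before its length is known. For the sum of approval Chamberlin–Courant scores and every $f$, the worst-case loss is a factor of $(1+o(1))\ln k/\ln\ln k$ as $k\to\infty$. A deterministic polynomial-time greedy rule attains this bound for all monotone submodular scores. The matching lower bound holds even for randomized rules and extends to proportional approval voting. We also bound the loss for the other scoring functions of the model and for egalitarian quality.

## 1 Introduction

A town opens a legal advice desk staffed by two volunteers at a time. Nobody may serve for more than a year, and the council decides annually whether to keep the desk open. Two of the volunteers are lawyers. Each can help 70% of the residents, and together they can help everyone; the other volunteers only do paperwork. If the desk runs for one year, the lawyers should serve together, which yields a coverage of 100 rather than 70. If it runs for two years, they should serve apart, which yields a total of 140 rather than 100. The town must staff the first year before it learns which case applies, so it risks losing a factor of at least 1.4 whatever it does.

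Apart from this uncertainty, the town faces a *successive committee election*, as introduced by Bredereck et al. [2020]. One seeks $\tau$ committees of size $k$, with each candidate serving in at most $f$ consecutive ones, so as to maximize the sum or the minimum of the committee scores. Most variants are NP-hard, and Jain and Kaczmarczyk [2025] gave parameterized algorithms for few candidates and for short horizons. Both papers take the horizon $\tau$ as given. Yet institutions rarely know how long they will last, and a term that has been served cannot be taken back. We therefore ask:

> *How close to optimal can a single series be for all time horizons at once?*

We call the worst-case factor the *price of an unknown horizon*. To our knowledge, it has not been studied in this model. Table 1 lists our results. The main ones concern the sum of scores: (1) for every monotone submodular score, filling the seats greedily in a fixed order achieves the factor $(1+o(1))\ln k/\ln\ln k$, and (2) for approval Chamberlin–Courant and proportional approval voting, no rule does better, not even in the leading constant. Thus, in the worst case and up to lower-order terms, nothing is gained from unlimited computation, randomization, or staggered terms.

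| Scoring function | Utilitarian price | Egalitarian price |
|---|---|---|
| AppCC, PAV | $(1+o(1))\dfrac{\ln k}{\ln\ln k}$ (Thms. 1, 2) | $k$ (Thm. 3) |
| App, weakly separable | $1$ (Prop. 2) | $k$ (Thm. 3) |
| CC | $1+\Theta(1/k)$ (Thm. 4) | $1+\Theta(1/k)$ (Thm. 4) |
| eCC | $\sqrt k$ (Thm. 5) | $\infty$ (Thm. 5) |
| trCC$^\gamma$ | $1$ (Prop. 2) | $1$ (Prop. 2) |

*Table 1: The price of an unknown horizon for $k\ge2$ and every $f$. For weakly separable functions we list the worst case over the family. The upper bound $\sqrt k$ follows from Kakimura and Makino [2013]. The upper bounds in the last three rows are existence statements.*

The closest earlier work is on cardinality robustness. Hassin and Rubinstein [2002] showed that every weighted graph has a matching whose $t$ heaviest edges are, for all $t$, within a factor $\sqrt2$ of the best matching with at most $t$ edges. Kakimura and Makino [2013] generalized this to independence systems. Their theorem bounds our utilitarian price by $\sqrt k$, without an efficient algorithm. The advice desk nearly attains this bound for $k=2$, but our results show that for submodular scores the true growth is exponentially slower.

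Matuschke et al. [2018] and Kobayashi and Takazawa [2017] studied randomized robustness. The latter give a guarantee for general independence systems that here amounts to $O(\log(m/k))$ in expectation for $m$ candidates. They also prove lower bounds of the form $\log/\log\log$ for knapsack systems. In incremental maximization [Bernstein et al., 2022], packing problems admit constant ratios, because one grows a pool of possibly conflicting sets and later selects from it. Committees that have already served allow no such selection.

For $f=1$ and a known horizon, electing a series amounts to allocating items to identical agents; see Vondrák [2008] for submodular welfare and Boehmer [2026] for the max-min objective. Our rule is a picking sequence derived from a divisor method [Chakraborty et al., 2021]. The charging step in Lemma 2 adapts the analysis of greedy agents in round-robin protocols by Amanatidis et al. [2024]. What we add is the choice of picking rates and the way the guarantees of different committees combine over all horizons. Guarantees for all prefixes also appear in proportional rankings [Skowron et al., 2017] and in temporal panel selection [Kalayci and Micha, 2026], where the aim is proportional representation.

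## 2 Preliminaries

We write $[x]=\{1,\dots,x\}$. An election has a set $C$ of $m$ candidates and $n$ voters. A voter $v$ either approves a set $A(v)\subseteq C$ or ranks the candidates, placing $c$ at position $\operatorname{pos}_v(c)$. A *committee* is a set of $k\le m$ candidates. Throughout, $T=\lfloor m/k\rfloor$.

**Committee Series Quality.** A series $(W_1,\dots,W_\tau)$ of committees is *valid* (a consecutive $f$-frequency series) if the rounds in which each candidate serves form an interval of at most $f$ rounds. Committees at least $f$ rounds apart are then disjoint, so $\tau\le fT$. Conversely, a list of $T$ disjoint committees yields a valid *block series* of length $fT$, in which each committee serves for $f$ rounds in turn. For a scoring function $\beta$, the utilitarian quality (util) of a series is $\sum_d\beta(W_d)$, and its egalitarian quality (egal) is $\min_d\beta(W_d)$.

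**Ordinal Scoring Functions.** Let $s_v(W)=\max_{c\in W}(m-\operatorname{pos}_v(c))$, with $s_v(\emptyset)=0$. The Chamberlin–Courant score is $\mathrm{CC}(W)=\sum_v s_v(W)$, and its egalitarian variant is $\mathrm{eCC}(W)=\min_v s_v(W)$. A *weakly separable* function has the form $\sum_v\sum_{c\in W}\phi(\operatorname{pos}_v(c))$ with $\phi\ge0$. Plurality is the case in which $\phi(1)=1$ and all other values are zero.

**Approval Scoring Functions.** Let $w\colon\mathbb N_0\to\mathbb R_{\ge0}$ be nondecreasing and concave with $w(0)=0$ and $w(1)=1$; in particular, $w(z)\le z$. It defines the *Thiele score*
$$\beta_w(W)=\sum_v w(|A(v)\cap W|).$$
The choices $w(z)=z$, $w(z)=\min(z,1)$, and $w(z)=\sum_{j\in[z]}1/j$ give the approval score (App), approval Chamberlin–Courant (AppCC), and proportional approval voting (PAV). The threshold score $\mathrm{trCC}^\gamma(W)$ is $1$ if $\mathrm{AppCC}(W)\ge\gamma n$ and $0$ otherwise.

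**Submodularity.** Write $\beta(c\mid B)=\beta(B\cup\{c\})-\beta(B)$. We call $\beta\colon 2^C\to\mathbb R_{\ge0}$ *monotone submodular* if $\beta(\emptyset)=0$ and $\beta(c\mid B)\ge\beta(c\mid B')\ge0$ for all $c$ and all $B\subseteq B'$. Such a function satisfies
$$\beta(W)\le\beta(B)+\sum_{c\in W}\beta(c\mid B)\qquad\text{for all }W,B\subseteq C.\tag{1}$$
Thiele scores, CC, and weakly separable functions are monotone submodular.

**Central Question.** For $\alpha\in\{\mathrm{util},\mathrm{egal}\}$, let $\mathrm{OPT}(\tau)$ be the largest $\alpha$-quality of a valid series of length $\tau$.

**Definition 1.** A valid series $(W_1,\dots,W_{fT})$ is *$\rho$-robust* if, for every $\tau\in[fT]$, the quality of $(W_1,\dots,W_\tau)$ is at least $\mathrm{OPT}(\tau)/\rho$. For given $\alpha,\beta,k,f$, the *price of an unknown horizon* is the infimum of those $\rho$ for which every election has a $\rho$-robust series.

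All asymptotic bounds are uniform in $f$. Statements marked ★ are proved in the appendix.

## 3 The Case of Diminishing Returns

This section concerns utilitarian quality. Suppose that we fill the $kT$ seats of $T$ disjoint committees one at a time, always choosing the available candidate who adds the most to the committee in question. In which order should the seats be filled?

Both obvious orders fail. Take $f=1$ and $k^2$ candidates. Let $k$ of them be approved by $N$ common voters and by one private voter each, and let nobody approve the others. If we complete one committee before starting the next, the first absorbs all approved candidates. At horizon $k$, the total AppCC score is then $N+k$ instead of $k(N+1)$. If the committees take turns instead, then for $N=0$ the first one scores $1$ instead of $k$. Each order can thus lose a factor close to $k$. We obtain a much better guarantee by filling the grid of seats along hyperbolas.

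**Theorem 1.** *Let $\beta$ be monotone submodular and let $K\ge\min(k,T)$. A deterministic algorithm, using $O(m^2)$ evaluations of $\beta$ and polynomial additional time, finds $T$ disjoint committees whose block series is $\rho$-robust for utilitarian quality and every $f$, where*
$$\rho=(1+o(1))\frac{\ln K}{\ln\ln K}\qquad(K\to\infty).$$
*The guarantee also holds against series in which each candidate serves in at most $f$ rounds that need not be consecutive.*

*Proof.* We describe the algorithm, bound the score of a single committee, and then add up these bounds. Let $H=\sum_{j\in[K]}1/j$ and set
$$\kappa=\lceil\ln H\rceil,\qquad D=\Big\lceil\frac{H}{1-2/\kappa}\Big\rceil,\qquad b=\Big\lfloor\frac{H}{2\ln H}\Big\rfloor .$$
After increasing $K$ to an absolute constant if necessary, we have
$$\kappa\ge3,\qquad 2\kappa<b\le D,\qquad \frac2\kappa+\frac HD\le1.\tag{2}$$

**Filling the Seats.** Start with empty sets $B_0,\dots,B_{T-1}$. The seats of $B_i$ are the pairs $(i,a)$ with $0\le a<k$. Assign to seat $(i,a)$ the *deadline*
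$$\pi(i,a)=\kappa(i+a)+Dia.$$
Process the seats in nondecreasing order of deadline, breaking ties arbitrarily. At seat $(i,a)$, add to $B_i$ a not yet seated candidate $c$ that maximizes $\beta(c\mid B_i)$. There are at most $m$ seats, so the running time is as claimed. From now on, $B_i$ denotes the completed committee.

**Lemma 1.** *At most $\pi(i,a)$ seats are filled before seat $(i,a)$.*

*Proof.* We count the seats other than $(0,0)$ with deadline at most $x$. At most $x/\kappa$ of them have first coordinate zero, and at most $x/\kappa$ have second coordinate zero. For the others, the product of the two coordinates is at most $x/D$. One of the coordinates ranges over a subset of $[K]$, so their number is at most $\sum_{j\in[K]}x/(Dj)=xH/D$.

By (2), at most $x+1$ seats in total have deadline at most $x$. For $x=\pi(i,a)$, these include $(i,a)$ and all seats filled before it. ∎

**The Score of One Committee.** We compare the committees with a fractional optimum. For real $t\ge0$, let $P(t)$ be the maximum of $\sum_W x_W\beta(W)$ over nonnegative weights on committees satisfying
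$$\sum_W x_W\le t\qquad\text{and}\qquad\sum_{W\ni c}x_W\le1\quad\text{for all }c\in C.$$
The function $P$ is nondecreasing and $P(0)=0$. Consider a series of length $\tau$ in which each candidate serves at most $f$ times. Giving each round weight $1/f$ shows that its quality is at most $fP(\tau/f)$. Its quality is also at most $\tau P(1)$.

Put $\lambda_i=\kappa+Di$, so that $\pi(i,a)=\kappa i+a\lambda_i$.

**Lemma 2.** *For every $i\in\{0,\dots,T-1\}$ and every positive integer $t$,*
$$P(t)-P(\kappa i)\le\big(t+\max(t,\lambda_i)\big)\,\beta(B_i).$$

*Proof.* List the candidates as $c_1,\dots,c_m$ in the order in which they are seated, with unseated candidates last. Let $g_a$ be the increase in score when seat $(i,a)$ is filled, so that $\sum_a g_a=\beta(B_i)$. By Lemma 1, every $c_j$ with $j>\pi(i,a)$ is available at that moment. The greedy choice and submodularity give
$$\beta(c_j\mid B_i)\le g_a\qquad\text{whenever }j>\kappa i+a\lambda_i.\tag{3}$$

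Let $Z=\{c_j:j\le\kappa i\}$ and $\lambda=\max(t,\lambda_i)$. We claim that
$$\sum_{c\in Y}\beta(c\mid B_i)\le\lambda\,\beta(B_i)\qquad\text{for all }Y\subseteq C\setminus Z\text{ with }|Y|\le\lambda k.\tag{4}$$
Indeed, cut $Y$, in the order of the list, into groups $Y_0,Y_1,\dots$ of size $\lambda$, the last one possibly smaller. There are at most $k$ groups, and every $c_j\in Y_a$ has $j>\kappa i+a\lambda$. By (3), group $Y_a$ contributes at most $\lambda g_a$, which proves (4).

Now take optimal weights $x$ for $P(t)$. The committees that meet $Z$ have total weight at most $|Z|\le\kappa i$. Their weights are therefore feasible for $P(\kappa i)$, and they contribute at most $P(\kappa i)$.

For $c\notin Z$, let $y_c$ be the total weight of the committees that avoid $Z$ and contain $c$. By (1), the committees avoiding $Z$ contribute at most
$$t\,\beta(B_i)+\sum_{c\notin Z}y_c\,\beta(c\mid B_i).$$
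We have $0\le y_c\le1$ and $\sum_c y_c\le tk\le\lambda k$. Hence the last sum is at most the sum of the $\lambda k$ largest values $\beta(c\mid B_i)$ with $c\notin Z$, or of all of them if there are fewer. By (4), it is at most $\lambda\beta(B_i)$. ∎

**Summing over the Committees.** Define
$$\rho=\max\Big\{2b,\ \frac{\kappa+b+D}{\ln(b/(2\kappa))}\Big\}.$$
We show that
$$\sum_{i=0}^{t-1}\beta(B_i)\ge\frac{P(\kappa t)}{\rho}\qquad\text{for all }t\in[T].\tag{5}$$

For a positive integer $u$, let $p_u=P(u)-P(u-1)\ge0$. Apply Lemma 2 to $B_0$ with argument $b\ge\lambda_0$, and to each $B_i$ with $i\ge1$ with argument $bi\le\lambda_i$. This gives
$$\beta(B_0)\ge\frac1{2b}\sum_{u\le b}p_u,\qquad\quad \beta(B_i)\ge\frac1{(\kappa+b+D)\,i}\sum_{\kappa i<u\le bi}p_u .$$
Add these inequalities over $i<t$. To obtain (5), it suffices to check that every $p_u$ with $u\le\kappa t$ receives a coefficient of at least $1/\rho$.

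For $u\le b$, the first inequality provides such a coefficient. For $u>b$, the term $p_u$ occurs for all integers $i$ with $u/b\le i<u/\kappa$, and these satisfy $1\le i<t$. Since $\lceil u/b\rceil\le2u/b$,
$$\sum_{i=\lceil u/b\rceil}^{\lceil u/\kappa\rceil-1}\frac1i\ \ge\ \ln\frac{\lceil u/\kappa\rceil}{\lceil u/b\rceil}\ \ge\ \ln\frac b{2\kappa}.$$
So the coefficient is again at least $1/\rho$, and (5) follows.

Now fix $f$ and a horizon $\tau\in[fT]$. If $\tau<f$, the prefix of the block series has quality $\tau\beta(B_0)\ge\tau P(1)/\rho$ by (5). Otherwise let $t=\lfloor\tau/f\rfloor$. Then $\tau/f\le2t\le\kappa t$, so the prefix has quality at least
$$f\sum_{i<t}\beta(B_i)\ge\frac{fP(\tau/f)}{\rho}.$$
In both cases it is within a factor $\rho$ of every series of length $\tau$ that uses each candidate at most $f$ times.

Finally, we have $2b\le H/\ln H$ and $\kappa+b+D=(1+o(1))H$, while $\ln(b/(2\kappa))=\ln H-O(\ln\ln H)$. As $H=\ln K+O(1)$, the bound on $\rho$ follows. ∎

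The algorithm is deterministic and replaces the whole committee every $f$ rounds. The next result shows that, asymptotically, neither restriction costs anything in the worst case. Call a probability distribution over series of length $fT$ *weakly $\rho$-robust* if each series in its support uses every candidate in at most $f$ rounds, consecutive or not, and the expected utilitarian quality of each prefix of length $\tau$ is at least $\mathrm{OPT}(\tau)/\rho$. Every $\rho$-robust series is weakly $\rho$-robust.

**Theorem 2.** *Fix a Thiele score $\beta_w$ with $w(z)=O(z^{1-\delta})$ for some $\delta\in(0,1]$, such as AppCC or PAV. For all $k$ and $T$, with $K=\min(k,T)$, there is an election with $kT$ candidates and at most $2K$ voters in which, for every $f$, weak $\rho$-robustness requires*
$$\rho\ge(1-o(1))\frac{\ln K}{\ln\ln K}\qquad(K\to\infty).$$

The election has many levels of voters, each of which matters at a different horizon and requires a different spread of the same candidates. We give the construction with general parameters first.

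**Lemma 3.** *Let $\beta_w$ be a Thiele score. Let $q\ge2$, $r\ge1$, $M\ge1$, and $R\ge qM(1+q(r+1))$ be integers such that $R^r\le\min(k,T)$ and*
$$w(z)\le q^{-2u}z+M^u\qquad\text{for all }z\in\mathbb N_0,\ u\in[r].\tag{6}$$
*Then there is an election with $kT$ candidates and at most $2R^r$ voters in which, for every $f$, weak $\rho$-robustness requires $\rho\ge(r+1)\big(\frac{q-1}{q+1}\big)^2$.*

*Proof.* Identify $N=R^r$ of the candidates with the leaves of a complete $R$-ary tree of height $r$. For each node of height $h\in\{0,\dots,r\}$, create $q^h$ voters who approve exactly the $R^h$ leaves of its subtree. The number of voters is $\sum_h N(q/R)^h\le2N$.

Fix $j\in\{0,\dots,r\}$. Partition the leaves into $R^j$ sets, each containing one leaf from every subtree of height $j$. Since $N\le k$ and $R^j\le T$, we can pad these sets to disjoint committees. Each scores at least $q^jN/R^j$. Letting each serve for $f$ rounds gives
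$$\mathrm{OPT}(fR^j)\ge fNq^j.\tag{7}$$

Next, consider any committee $W$ containing $s$ leaves, and any $i\in\{0,\dots,r\}$. The voters of a height $h\le i$ contribute at most $q^hs$ to its score, because $w(z)\le z$. By (6), the voters of height $i+u$, where $u\ge1$, contribute at most $q^{i+u}(q^{-2u}s+M^uN/R^{i+u})$. We sum the resulting geometric series, using $\sum_{u\ge1}(qM/R)^u\le1/(q(r+1))$, and obtain
$$\frac{\beta_w(W)}{q^i}\le\frac{q+1}{q-1}\,s+\frac{N}{R^i\,q(r+1)}.\tag{8}$$

Take a series that uses each candidate at most $f$ times. Let $s_d$ be the number of leaves in its committee $W_d$, so that $\sum_d s_d\le fN$. Let $U_j$ be the quality of its first $fR^j$ rounds. For $d\le fR^r$, let $i(d)$ be the least $i\ge0$ with $d\le fR^i$. Round $d$ counts in $U_j$ exactly if $j\ge i(d)$, and at most $fR^i$ rounds have $i(d)=i$. Applying (8) to $W_d$ with $i=i(d)$ yields
$$\sum_{j=0}^r\frac{U_j}{q^j}\le\frac q{q-1}\sum_{d\le fR^r}\frac{\beta_w(W_d)}{q^{i(d)}}\le\frac q{q-1}\Big(\frac{q+1}{q-1}+\frac1q\Big)fN\le\Big(\frac{q+1}{q-1}\Big)^2fN .$$
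Under a weakly $\rho$-robust distribution, (7) shows that the left-hand side has expectation at least $(r+1)fN/\rho$. The lemma follows. ∎

*Proof of Theorem 2.* Choose $\Gamma\ge1$ with $w(z)\le\Gamma z^{1-\delta}$ for all $z\ge1$, and set
$$q=\lceil\ln\ln K\rceil,\quad M=\lceil(\Gamma q^2)^{1/\delta}\rceil,\quad R=qM(1+q\lceil\ln K\rceil),\quad r=\Big\lfloor\frac{\ln K}{\ln R}\Big\rfloor .$$
Condition (6) holds: if $z\le M^u$, then $w(z)\le M^u$, and otherwise $w(z)\le\Gamma M^{-u\delta}z\le q^{-2u}z$. For large $K$ we have $q\ge2$ and $2\le r+1\le\lceil\ln K\rceil$, so Lemma 3 applies. Its bound is as claimed, because $q\to\infty$ and $\ln R=\ln\ln K+O(\ln\ln\ln K)$. ∎

Theorems 1 and 2 show that the worst-case loss is governed by the smaller of $k$ and $T$. Taking $K=k$ gives the first entry of Table 1. Lemma 3 also identifies the Thiele scores whose price does not grow with $k$.

**Corollary 1 (★).** *For every $f$, the utilitarian price of a Thiele score $\beta_w$ is bounded independently of $k$ if and only if $\lim_{z\to\infty}w(z)/z>0$.*

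## 4 The Case of Other Objectives

For the remaining upper bounds it suffices to treat $f=1$. For egalitarian quality and a known horizon, a corresponding reduction is due to Bredereck et al. [2020, Lemma 1].

**Proposition 1.** *For either quality measure, if $(B_1,\dots,B_T)$ is $\rho$-robust for $f=1$, then its block series is $\rho$-robust for every $f$.*

*Proof.* Split the rounds $1,\dots,\tau$ into residue classes modulo $f$. On a class of $t$ rounds, every valid series has $t$ disjoint committees, while the block series has $B_1,\dots,B_t$. So the block series is within a factor $\rho$ on each nonempty class. Now take the sum or the minimum over these classes. ∎

For some objectives, knowing the horizon is of no help.

**Proposition 2 (★).** *The utilitarian price of App and of every weakly separable function is $1$. Both prices of $\mathrm{trCC}^\gamma$ are $1$.*

Theorem 1 has no egalitarian counterpart. A single worthless committee ruins a series, so one may have to hold back a useful candidate for every future term.

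**Theorem 3 (★).** *The egalitarian price of every monotone submodular score is at most $k$. It equals $k$ for every Thiele score and for Plurality.*

The two ordinal Chamberlin–Courant scores behave very differently. Under CC, a random committee is already close to the best possible score, which leaves little to lose.

**Theorem 4 (★).** *For $k\ge2$, both prices of CC are at least $1+\frac1{6(k+1)}$. The utilitarian price is at most $1+\frac1k$. For $k\ge4$, the egalitarian price is at most $1+\frac4{k-3}$.*

Under eCC, a committee can lose almost its whole score when one member is replaced. As a result, Theorem 1 fails without submodularity.

**Theorem 5 (★).** *For $k\ge2$, the utilitarian price of eCC is exactly $\sqrt k$, and its egalitarian price is infinite.*

## 5 Conclusions and Future Directions

We determined what it costs to elect successive committees without knowing how many will be needed. For the sum of AppCC or PAV scores, the cost is unbounded but grows only as $\ln k/\ln\ln k$. It is attained by a greedy rule whose seat order depends on neither the votes nor the term limit.

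Our estimates for this rule are asymptotic and do not improve on $\sqrt k$ for small committees. Exact prices for small $k$, and experiments with the parameters $\kappa$ and $D$, would therefore be useful. We also leave open whether Theorem 1 extends to subadditive scores, and how well the most robust series of a given election can be approximated.

## References

- G. Amanatidis, G. Birmpas, P. Lazos, S. Leonardi, and R. Reiffenhäuser. Algorithmically fair maximization of multiple submodular objective functions and implications to constrained fair division. arXiv:2402.15155, 2024.
- A. Bernstein, Y. Disser, M. Groß, and S. Himburg. General bounds for incremental maximization. *Mathematical Programming*, 191, 2022.
- K. Boehmer. Submodular max-min allocation under identical valuations. arXiv:2604.12417, 2026.
- R. Bredereck, A. Kaczmarczyk, and R. Niedermeier. Electing successive committees: Complexity and algorithms. In *AAAI*, 2020.
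- M. Chakraborty, U. Schmidt-Kraepelin, and W. Suksompong. Picking sequences and monotonicity in weighted fair division. *Artificial Intelligence*, 301, 2021.
- R. Hassin and S. Rubinstein. Robust matchings. *SIAM Journal on Discrete Mathematics*, 15(4), 2002.
- P. Jain and A. Kaczmarczyk. Efficient algorithms for electing successive committees. arXiv:2505.18287, 2025.
- N. Kakimura and K. Makino. Robust independence systems. *SIAM Journal on Discrete Mathematics*, 27(3), 2013.
- Y. H. Kalayci and E. Micha. Temporal panel selection in ongoing citizens' assemblies. arXiv:2602.16194, 2026.
- Y. Kobayashi and K. Takazawa. Randomized strategies for cardinality robustness in the knapsack problem. *Theoretical Computer Science*, 699, 2017.
- J. Matuschke, M. Skutella, and J. A. Soto. Robust randomized matchings. *Mathematics of Operations Research*, 43(2), 2018.
- P. Skowron, M. Lackner, M. Brill, D. Peters, and E. Elkind. Proportional rankings. In *IJCAI*, 2017.
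- J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. In *STOC*, 2008.

# Appendix

By Proposition 1, we prove all upper bounds for $f=1$. In the lower bounds, $f$ is arbitrary.

## A Diminishing Returns

*Proof of Corollary 1.* By concavity, $w(z)/z$ is nonincreasing and has a limit $\sigma\ge0$. If $\sigma>0$, then $\sigma\,\mathrm{App}\le\beta_w\le\mathrm{App}$. Hence the $1$-robust series for App from Proposition 2 is $(1/\sigma)$-robust for $\beta_w$.

If $\sigma=0$, fix any $r\ge1$ and choose $M$ such that $w(z)\le4^{-r}z$ for all $z>M$. Then (6) holds with $q=2$. By Lemma 3 with $T=k$, the price is at least $(r+1)/9$ for all sufficiently large $k$. ∎

## B Other Objectives

*Proof of Proposition 2.* App and weakly separable functions are additive over candidates. Sort the candidates by nonincreasing score and cut the list into committees. For every $t$, the first $t$ committees contain the $tk$ best candidates and are thus optimal.

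For $\mathrm{trCC}^\gamma$, start with a largest family of disjoint committees of score $1$ and complete it to $T$ disjoint committees. Every prefix contains as many committees of score $1$ as its length permits, so it is optimal for both quality measures. ∎

*Proof of Theorem 3.* Order the candidates so that $\beta(\{c_1\})\ge\beta(\{c_2\})\ge\cdots$, and choose disjoint committees $B_1,\dots,B_T$ with $c_i\in B_i$. Each of the first $t$ scores at least $\beta(\{c_t\})$. Among any $t$ disjoint committees, one avoids $c_1,\dots,c_{t-1}$. By (1) with $B=\emptyset$, it scores at most $k\beta(\{c_t\})$. So our series is $k$-robust.

For the lower bound, take $k^2$ candidates and $k$ voters with distinct favorites. Each voter approves only her favorite or, for Plurality, ranks it first. The score of a committee is the number of favorites in it. Thus $\mathrm{OPT}(1)=k$ and $\mathrm{OPT}(fk)\ge1$. A $\rho$-robust series with finite $\rho$ needs a favorite in each of its $fk$ rounds. The favorites can serve only $fk$ times in total, so the first committee contains exactly one of them. Hence $\rho\ge k$. ∎

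*Proof of Theorem 4.* The upper bounds use the standard estimate for random committees. Define the *deficit* of a set $S$ as $1-\mathrm{CC}(S)/(n(m-1))\ge0$. In any ranking, the best member of a uniformly random set of size $h\ge1$ has expected position $(m+1)/(h+1)$. The expected deficit of this set is therefore $\frac{m-h}{(m-1)(h+1)}\le\frac1{h+1}$.

Consequently, some $T$ disjoint committees have average deficit at most $1/(k+1)$. If we sort them by nondecreasing deficit, every prefix satisfies the same bound. This gives utilitarian robustness $1+1/k$.

For egalitarian quality, let $h=\lfloor k/2\rfloor$. Some $2T$ disjoint sets of size $h$ have average deficit at most $1/(h+1)\le2/(k+1)$. At least $T$ of them have deficit at most $4/(k+1)$. Padding $T$ such sets to disjoint committees gives robustness $(k+1)/(k-3)$.

For the lower bound, fix candidates $x,y$ and take three groups of voters of equal size. Rankings in the first group begin with $x$, those in the second with $y$, and those in the third with $x$ followed by $y$. Within each group, all orders of the remaining candidates occur equally often. The score of a committee $W$ then depends only on $W\cap\{x,y\}$. Let $\theta=\frac1{3(k+1)}$. As $m\to\infty$, the value $\mathrm{CC}(W)/(nm)$ tends to $1$, $1-\theta$, or $1-3\theta$ according as $W$ contains both, one, or none of $x,y$.

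If the first committee of a series does not contain both, its limiting ratio at horizon $1$ is at least $1/(1-\theta)$. If it contains both, neither serves in rounds $f+1,\dots,2f$. At horizon $2f$, the average normalized score, and hence also the minimum, is then at most $1-3\theta/2$ in the limit. Giving $x$ and $y$ separate terms achieves $1-\theta$ in every round. In either case the limiting ratio is at least $1+\theta/2$. ∎

*Proof of Theorem 5.* An independence system $\mathcal I$ is *$\mu$-extendible* if, for all $X,Y\in\mathcal I$ and $y\in Y\setminus X$, there is $Z\subseteq X\setminus Y$ with $|Z|\le\mu$ and $(X\cup\{y\})\setminus Z\in\mathcal I$. We use the following result.

**Proposition 3** (Kakimura and Makino, 2013). *Every $\mu$-extendible independence system with nonnegative weights has an independent set $X$ such that, for every $t$, the $\min(t,|X|)$ heaviest elements of $X$ have at least $1/\sqrt\mu$ times the weight of any independent set of size at most $t$.*

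The families of disjoint committees form a $k$-extendible system, since a committee meets at most $k$ members of such a family. Weight the committees by their scores, extend the family from Proposition 3 to $T$ committees, and sort it by nonincreasing score. The result is $\sqrt k$-robust for utilitarian quality.

For the lower bounds, we realize by an election the $k$-uniform version of the three-edge path example of Hassin and Rubinstein [2002]. Arrange a set $G$ of $k^2$ candidates in a square with rows $L_1,\dots,L_k$ and first column $L_0$. Let $m$ be large and choose an integer $\nu$ with $k-1\le\nu\le m-k^2$. For every committee $W\ne L_0$, create a voter who ranks $G\setminus W$ first and ranks the members of $W$ consecutively. They start at position $m-\nu$ if $W$ is a row, and occupy the last $k$ positions otherwise.

Each $L_i$ has a member in $G\setminus W$ whenever $W\ne L_i$, and so receives at least $m-k^2$ from the voter of $W$. It follows that
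$$m-k^2\le\mathrm{eCC}(L_0)\le m,\qquad \mathrm{eCC}(L_i)=\nu\quad(i\in[k]),$$
and that all other committees score $k-1$.

A series that does not start with $L_0$ has ratio at least $(m-k^2)/\nu$ at horizon $1$. In a series that starts with $L_0$, every committee after round $f$ avoids $L_0$. Since each row meets $L_0$, these committees score $k-1$. Compare this series at horizon $fk$ with the one in which each row serves for $f$ rounds. The utilitarian ratio is at least $k\nu/(m+(k-1)^2)$, and the egalitarian ratio is at least $\nu/(k-1)$.

Now let $m\to\infty$. With $\nu=\lfloor m/\sqrt k\rfloor$, the utilitarian bounds in both cases tend to $\sqrt k$. With $\nu=\lfloor\sqrt m\rfloor$, the egalitarian bounds in both cases tend to infinity. ∎
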